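# MINIMAX DETECTION AND ESTIMATION OF THRESHOLD TREATMENT POLICIES BASED ON GAUSSIAN FUNCTIONAL PREDICTORS

Claude

*Autonomous unpublished manuscript*

**Abstract:** How large must a randomized trial be to find a good treatment policy based on a brain scan or a similar profile? Would a smaller trial suffice to find out whether such a policy exists? We answer both questions for policies that compare one of a family of jointly Gaussian scores with a threshold, when the outcome is bounded and no model is imposed on the treatment effect. For every given law of the scores and every sample size, the minimax regret, the minimax error in estimating the best value, and the smallest detectable benefit of individualizing treatment all agree, up to universal constants, with one explicit geometric quantity. Detection is therefore as hard as learning. For norm-constrained functional linear policies, the root-$n$ rate is attainable if and only if the covariance eigenvalues satisfy $\sum_j(\lambda_j/j)^{1/3}<\infty$. Brownian motion just fails this condition, and its rate is $(\log n)^{3/4}/\sqrt n$.

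*Key words and phrases:* Functional data analysis, generic chaining, minimax regret, model misspecification, qualitative interaction.

## 1. Introduction

Trials that record an image, a spectrum or an expression profile for each patient are expensive. Before starting one, investigators would like to know how good a treatment policy it can deliver, and how this depends on the roughness of the profile. They may also hope to save effort by first testing whether individualized treatment has any benefit, in the tradition of Gail and Simon (1985), and searching for a policy only if it does.

McKeague and Qian (2014) treated such profiles as functional predictors. They derived policies from working regression models, and gave prediction intervals for the resulting mean outcome under Hölder and Donsker conditions. They noted that a misspecified model need not yield the best policy in its own class, and that the same difficulty affects the surrogate method of Zhao et al. (2012). Their discussion takes up the question of why functional predictors make treatment selection harder. In this paper we give a quantitative answer, for threshold policies based on Gaussian scores and with no model for the treatment effect.

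Most guarantees for direct maximization of an estimated value (Zhang et al. (2012)) are stated in terms of VC dimension (Kitagawa and Tetenov (2018); Athey and Wager (2021)). That dimension is infinite even for thresholding a curve at a single unknown point, so the law of the predictor has to be used. Covering numbers decide whether learning under a fixed law is possible (Benedek and Itai (1991)), and they give minimax rates under regularity conditions on the entropy (Mammen and Tsybakov (1999); Massart and Nédélec (2006)). Sabato et al. (2013) obtained spectral bounds for large margin classification. Empirical processes indexed by threshold events have been studied by Kuelbs et al. (2013), Bilyk and Lacey (2015), and Bartl and Mendelson (2023). The last of these papers determines the accuracy of the empirical distribution function up to logarithmic factors. To our knowledge, no earlier result identifies the best possible regret, up to constants, for an arbitrary family of Gaussian scores.

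Testing is usually easier than estimation. In a linear model with $p$ Gaussian covariates, a signal can be detected at the level $p^{1/4}/\sqrt n$, well below the estimation rate $\sqrt{p/n}$ (Ingster et al. (2010)). Kong et al. (2020) showed, again in a linear model, that the optimal value can be estimated from far fewer observations than are needed to learn a good policy. For general families of alternatives, the detection boundary depends on the family in a delicate way (Addario-Berry et al. (2010)).

We show that this advantage disappears for every Gaussian threshold class once the treatment effect is unrestricted. Detecting a benefit, estimating the best value and learning a policy all have the same minimax rate. The rate is determined by the expected maximum of Lévy's Brownian motion over separated subsets of the class.

The upper bounds follow from standard chaining on a net, much as in Bilyk and Lacey (2015). Our contribution is the matching lower bound. It borrows the idea of hiding a direction behind a function whose low-order Hermite coefficients vanish (Diakonikolas et al. (2017, 2020)), along with a second moment calculation of the kind used for spiked tensors (Montanari et al. (2015)). Those arguments rely on the symmetry of a sphere and work at a single scale. We construct suitable directions for an arbitrary separated set. We then superpose the resulting effects along a tree obtained from Talagrand's partitioning theorem, in such a way that the fine scales do not reveal the coarse ones.

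Section 2 sets up the problem and describes the procedures. The main results are in Section 3. Section 4 computes the rate for point impact, sparse and functional linear policies, and Section 5 discusses limitations. Formal assumptions and proofs are in the Appendix.

## 2. Estimating the Best Threshold Policy without a Model

We observe $n$ independent copies of $(X,A,Y)$. The treatment $A=\pm1$ is assigned by a fair coin, and the outcome satisfies $|Y|\le1$, with large values preferred. The profile $X=\{X(t),t\in\mathcal T\}$ lists the candidate scores. A score may be the value of a curve at a point, a local average, or an integral against a coefficient function, so $\mathcal T$ need not be finite-dimensional.

Write $E(Y|X,A)=E(Y|X)+T(X)A$. The value of a policy $d$, which maps profiles to $\{-1,1\}$, is
$$V(d)=EY+E[T(X)d(X)].$$
For $S\subset\mathcal T$, let
$$\mathcal D(S)=\{\pm\operatorname{sign}(X(t)-c):t\in S,\ c\in[-\infty,\infty]\},$$
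and put $\mathcal D=\mathcal D(\mathcal T)$. This class contains the two constant policies. The best value in the class and the *benefit* of individualizing treatment are
$$V^*=\sup_{d\in\mathcal D}V(d),\qquad \Delta=V^*-\max\{V(1),V(-1)\}.$$

Our main case is a Gaussian $X$, with standardized version $G$. More generally, we allow $X(t)=h_t(RG(t))$, where the $h_t$ are increasing transformations and $R>0$ is a random scale independent of $G$. This permits skewed and heavy-tailed profiles. The distance between two scores is
$$\rho(s,t)=[2\{1-\operatorname{corr}(G(s),G(t))\}]^{1/2}.$$
A set is *$\delta$-separated* if its distinct points are more than $\delta$ apart.

Policies that threshold two scores at their medians disagree with probability of order $\rho$. This suggests using Lévy's Brownian motion $\mathbb B$, the centered Gaussian process with $E[\mathbb B(s)-\mathbb B(t)]^2=\rho(s,t)$. Its increments are comparable to those of the hemisphere process of Bilyk and Lacey (2015). Define
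$$\Gamma(\delta)=\sup\Big\{E\max_{t\in S}\mathbb B(t):\ S\subset\mathcal T\text{ finite and }\delta\text{-separated}\Big\},$$
$$r_n=\inf\{\delta>0:\ 1+\Gamma(\delta)\le\sqrt n\,\delta\}.\tag{2.1}$$
Since $\Gamma$ is nonincreasing and $\Gamma(2)=0$,
$$n^{-1/2}\le r_n\le2,\qquad r_n/\sqrt2\le r_{2n}\le r_n.\tag{2.2}$$

The procedure that attains this rate is a direct search over a grid of scores. Let $\mathbb P_n$ be the empirical distribution, and let
$$\hat V(d)=\mathbb P_n[Y+AYd(X)]$$
be the inverse probability weighted estimator. Choose a maximal $2r_n$-separated set $S$, and let $\hat d_n$ maximize $\hat V$ over $\mathcal D(S)$.

This requires knowledge of $\rho$. When $X$ is Gaussian with unknown mean and covariance, we use three samples of size $n$ instead. Let $\delta_j=2^j/\sqrt n$ for $0\le j\le J$, where $J$ is the first index with $\delta_J\ge2$.

1. From the first sample, compute the version $\hat\rho$ of $\rho$ based on sample correlations, and choose a maximal $\delta_j$-separated set $\hat S_j$ for $\hat\rho$.
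2. From the second sample, find a maximizer $\tilde d_j$ of $\hat V$ over $\mathcal D(\hat S_j)$.
3. From the third sample, select the $j$ that maximizes $\hat V(\tilde d_j)-\delta_j$, and call the selected policy $\tilde d$.

## 3. Assessing What a Trial Can Achieve

Fix the law of $X$, and let $\mathcal P$ contain all laws of $(X,A,Y)$ as above with that marginal. We consider three minimax risks:
$$\mathcal E_n^{\rm pol}=\inf_{\hat d}\sup_{\mathcal P}E[V^*-V(\hat d)],\qquad \mathcal E_n^{\rm val}=\inf_{\hat v}\sup_{\mathcal P}E|\hat v-V^*|,$$
$$\mathcal E_n^{\rm all}=\inf_{\hat v(\cdot)}\sup_{\mathcal P}E\sup_{d\in\mathcal D}|\hat v(d)-V(d)|.$$
The infima run over all estimators based on $n$ patients. In particular, $\hat d$ need not belong to $\mathcal D$.

The detection boundary $\mathcal E_n^{\rm test}$ is the infimum of those $\eta>0$ for which some test of $\Delta=0$ against $\Delta\ge\eta$ has maximal error probabilities summing to at most $1/2$. A maximum over an empty alternative is zero.

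Assumptions (A1) and (A2) in the Appendix formalize the setting of Section 2, and (A2′) is its Gaussian case. The letters $c,C$ denote positive constants, universal unless otherwise stated, and $\asymp$ denotes equality up to such constants.

**Theorem 1.** *Suppose* (A1) *and* (A2) *hold. Then, for every $n\ge1$,*
$$\mathcal E_n^{\rm test}\asymp\mathcal E_n^{\rm pol}\asymp\mathcal E_n^{\rm val}\asymp\mathcal E_n^{\rm all}\asymp r_n.$$
*The policy $\hat d_n$ has expected regret at most $Cr_n$.*

**Remark 1.** The constants do not depend on $\mathcal T$, on the covariance, or on $n$, and no regularity of the sample paths is needed. Thus a trial that can reliably detect every benefit of size $\eta$ can also produce a policy with expected regret at most $C\eta$.

The lower bounds come from the following stronger statement. Let $P_0\in\mathcal P$ be the law under which $Y$ is a random sign independent of $(X,A)$, so that every policy has value zero.

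**Theorem 2.** *Suppose* (A1) *and* (A2) *hold. For every $n\ge1$ and $0<\kappa\le1$, there is a finitely supported prior $\Pi$ on $\mathcal P$ with the following properties.*

(a) *Under each $P$ in its support, $Y=\pm1$, $V(1)=V(-1)=0$ and $\Delta=V^*\ge c\kappa r_n$. Moreover, $|V(d)|\le C\kappa r_n$ for every policy $d$.*

(b) *The total variation distance between $\int P^n\,d\Pi(P)$ and $P_0^n$ is at most $\kappa(nr_n^2)^{-1/4}\le\kappa$.*

**Remark 2.** Under these laws, the distribution of $AY$ given $(X,A)$ does not depend on $A$. Data from any response-adaptive assignment of the same patients can therefore be simulated from the pairs $(X_i,A_iY_i)$. The lower bounds apply to such designs as well.

**Remark 3.** Some condition on the law of $X$ is essential. Suppose the profile takes $D\le n$ equally likely values and all $2^D$ policies are allowed. The minimax regret is then of order $\sqrt{D/n}$. Yet $P_0$ can be distinguished from any benefit exceeding a multiple of $D^{1/4}/\sqrt n$ by a test of uniformity (see Paninski (2008)).

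Let $\omega=E\sup_t|G(t)|$. It is finite exactly when $G$ has bounded sample paths.

**Corollary 1.** *Suppose* (A1) *and* (A2) *hold.*

(a) *The four quantities in Theorem* 1 *tend to zero if and only if $(\mathcal T,\rho)$ is totally bounded.*

(b) *They are $O(n^{-1/2})$ if and only if $E\sup_{t\in\mathcal T}\mathbb B(t)<\infty$.*

(c) *They are at most $C(\omega^2/n)^{1/3}$.*

**Theorem 3.** *Suppose* (A1) *and* (A2′) *hold, and $n\ge2$. The policy $\tilde d$, computed from $3n$ patients without knowledge of the law of $X$, satisfies*
$$\sup_{\mathcal P}E[V^*-V(\tilde d)]\le C\Big(r_n+\frac{\omega}{\sqrt n}\Big)\le C(1+\omega)r_n.$$

One procedure thus attains the minimax rate for each Gaussian predictor whose standardized paths are bounded.

**Prediction intervals.**

McKeague and Qian (2014) proposed deciding whether to individualize treatment by means of a prediction interval for the difference in value between an estimated policy and a non-individualized one. Theorem 2 limits the power of every such comparison.

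Let $\underline\Delta_n$ be a lower prediction bound for the difference in value between any two estimated policies. Suppose only that it has coverage at least $1-\alpha$ under $P_0$, where the difference is zero. Then some $P\in\mathcal P$ has $\Delta\ge c\kappa r_n$ and
$$P^n(\underline\Delta_n>0)\le\alpha+\kappa(nr_n^2)^{-1/4}.$$

Sample splitting reaches the same order. Compute $\hat d_n$ from $n$ patients, and apply Hoeffding's inequality to another $n$ to bound $V(\hat d_n)-\max\{V(1),V(-1)\}$ from below. By Theorem 1 and Markov's inequality, the level $1-\alpha$ bound is positive with probability at least $1-\alpha$ whenever $\Delta\ge C_\alpha r_n$, where $C_\alpha$ depends only on $\alpha$.

## 4. Examples

Let $N(\varepsilon)$ be the largest size of an $\varepsilon$-separated subset of $\mathcal T$. The inequalities of Sudakov and Dudley give
$$c\sup_{\varepsilon\ge\delta}\sqrt{\varepsilon\log N(\varepsilon)}\le\Gamma(\delta)\le C\int_{\delta/4}^2\sqrt{\frac{\log N(\varepsilon)}{\varepsilon}}\,d\varepsilon,\qquad 0<\delta\le2.\tag{4.1}$$

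First consider point impact and area impact policies, for which $\mathcal T$ is a bounded Euclidean set. Any Hölder bound on $\rho$ gives $r_n=O(n^{-1/2})$. For thresholds at one point of a Gaussian process on $[0,1]$ with correlation $e^{-|s-t|/\tau}$, $\tau\le1/2$, the two sides of (4.1) agree for $\delta\le1$, and
$$r_n\asymp\min\big\{1,\sqrt{\log(1/\tau)/n}\big\}.$$

Next let the scores be all linear combinations of at most $k$ out of $p$ independent Gaussian markers. The usual packing bounds for sparse vectors give
$$r_n\asymp\min\big\{1,\sqrt{k\log(ep/k)/n}\big\}.$$
In the linear model, the detection boundary stops growing near $k=\sqrt p$ (Ingster et al. (2010)). By Theorem 1, it continues to grow when the treatment effect is unrestricted.

Our main example is the class of functional linear policies. Let $W$ be a Gaussian curve in $L^2[0,1]$, scaled so that its covariance eigenvalues are $1=\lambda_1\ge\lambda_2\ge\cdots>0$. For a fixed $0<\sigma<1$, put
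$$X(\beta)=\int_0^1W(u)\beta(u)\,du,\qquad \mathcal T=\{\beta:\|\beta\|\le1,\ \operatorname{Var}X(\beta)\ge\sigma^2\}.\tag{4.2}$$
The constraint bounds the norm of $\beta$ relative to the standard deviation of its score. Without it, $\mathcal T$ is not totally bounded for $\rho$, and the minimax regret does not tend to zero.

**Theorem 4.** *Suppose* (A1) *holds, and consider the class* (4.2).

(a) *With constants depending only on $\sigma$,*
$$r_n\asymp\inf_{m\ge1}\bigg\{\sqrt{\lambda_{m+1}}+\frac1{\sqrt n}\Big[\sum_{j=1}^m\Big(\frac{\lambda_j}{j}\Big)^{1/3}\Big]^{3/4}\bigg\}.$$
*In particular, $r_n=O(n^{-1/2})$ if and only if $\sum_j(\lambda_j/j)^{1/3}<\infty$.*

(b) *Suppose $\lambda_j$ is of exact order $j^{-b}$, with $b>1$. For $n\ge2$, with constants depending on $\sigma$ and the eigenvalue sequence,*
$$r_n\asymp\begin{cases}n^{-1/2},&b>2,\\ n^{-1/2}(\log n)^{3/4},&b=2,\\ n^{-b/(b+2)},&1<b<2.\end{cases}$$
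*The four quantities in Theorem* 1 *keep these orders when $\mathcal P$ is restricted to treatment effects of the form $T=g(X(\beta)-EX(\beta))$, where $\beta\in\mathcal T$ and $xg(x)\ge0$ for all $x$.*

Fractional Brownian motion with Hurst index $H$ has $b=2H+1$ (Bronski (2003)), so root-$n$ regret is possible exactly when $H>1/2$. For Brownian motion, the two sides of (4.1) lead to the rates $n^{-1/2}$ and $n^{-1/2}\log n$, and neither is correct.

The restricted model in (b) is a single-index model, as in the one-term model of James and Silverman (2005) but with no smoothness bound on the link. Its optimal policy belongs to $\mathcal D$. For these predictors, the slow rates persist even when the best of all policies is linear.

## 5. Discussion

For Gaussian threshold policies with bounded outcomes, the statistical cost of a functional predictor is the number $r_n$. It depends only on the correlations between the candidate scores, so it can be studied from baseline profiles before anyone is treated. The same number governs testing. A pilot study can reliably detect benefits of smaller order than $r_n$ only by assuming something about the treatment effect.

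The results have several limitations. The constants are universal, but our proofs do not give useful numerical values for them. The searches in Section 2 can involve exponentially many scores, and we make no claim about efficient computation. The least favorable effects depend on $n$ and can vary rapidly, so faster rates may hold at a fixed distribution, or under smoothness or margin conditions. Finally, we have not proved a counterpart of Theorem 2 for general log-concave profiles, or for treatment in several stages.

## Appendix: Assumptions and Proofs

**Assumptions.**

(A1) The observations are i.i.d. copies of $(X,A,Y)$, where $|Y|\le1$, and $A$ is uniform on $\{-1,1\}$ and independent of $X$.

(A2) $X(t)=h_t(RG(t))$, where $G$ is a centered Gaussian process with unit variances, $R>0$ is independent of $G$, and each $h_t$ is continuous and strictly increasing. The space $(\mathcal T,\rho)$ is separable.

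(A2′) Assumption (A2) holds with $R=1$ and each $h_t$ affine.

**Remark A.1.** We identify $t$ with the unit vector $G(t)$ in $L^2$, so that $\rho(s,t)=\|s-t\|$. For $v$ in the linear span of $\mathcal T$, we write $G_v$ for the corresponding Gaussian variable. Closed balls in $\mathcal T$ are denoted by $B(t,p)$.

Under (A2), $\mathcal D$ consists of the policies $\pm d_{t,x}$, where $d_{t,x}=\operatorname{sign}(RG_t-x)$ and $x\in[-\infty,\infty]$. Random suprema and data-dependent searches are taken over a countable dense subset of $\mathcal T$. Passing to such a subset changes neither $V^*$ nor $\Gamma$. Expectations are outer expectations where necessary.

**Remark A.2.** In addition to the Sudakov, Dudley and Sudakov–Fernique inequalities, we use four known results. For a finite metric space $(S,e)$, let
$$\gamma_2(S,e)=\inf\max_{t\in S}\sum_{k\ge0}2^{k/2}e(t,S_k),$$
where the infimum is over sets $S_k\subset S$ with $|S_0|=1$ and $|S_k|\le2^{2^k}$.

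(F1) A centered Gaussian process on $S$ with canonical metric $e$ has expected maximum $\asymp\gamma_2(S,e)$ (Talagrand (2014, Theorem 2.4.1)).

(F2) If functions $f_t$, $t\in S$, take values in $[0,1]$ and $\|f_s-f_t\|_{L^2(P)}\le e(s,t)$, then
$$E\max_{t\in S}|(\mathbb P_n-P)f_t|\le C\Big\{\frac{1+\gamma_2(S,e)}{\sqrt n}+\frac{\log|S|}{n}\Big\}.$$
This is Bernstein's inequality combined with Talagrand (2014, Theorem 2.2.23).

(F3) Let $r\ge4$ be an integer, and let $F_0\ge F_1\ge\cdots$ be nonnegative functions on subsets of $S$, each increasing under inclusion. Suppose that
$$F_k\Big(\bigcup_{i\le m}H_i\Big)\ge2^{k/2}x+\min_{i\le m}F_{k+1}(H_i)$$
whenever $k\ge0$, $m=2^{2^{k+1}}$, $x>0$, and there are points $s,t_1,\dots,t_m\in S$ such that $e(t_i,s)\le rx$, $e(t_i,t_{i'})\ge x$ for $i\ne i'$, and $H_i$ is a nonempty set within distance $x/r$ of $t_i$. Then $\gamma_2(S,e)\le Cr\{F_0(S)+\operatorname{diam}S\}$ (Talagrand (2014, Theorem 2.3.16)).

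(F4) If $\mathbf G$ is a standard Gaussian matrix with $k$ rows, $g$ is a standard Gaussian vector, and $U$ is a set of vectors, then
$$E\sup_{v\in U}\big|\|\mathbf Gv\|-\sqrt k\|v\|\big|\le CE\sup_{v\in U}|\langle g,v\rangle|$$
(Vershynin (2018, Theorem 9.1.1)).

**Remark A.3.** For a function $T$ of $G$ with $|T|\le1/2$, let $Q_T$ be the law of $(G,Z)$, where $Z=\pm1$ and $E(Z|G)=T$. Its density with respect to $Q_0$ is $1+ZT$. Summing over the two values of $Z$ gives
$$\int\frac{dQ_{T'}}{dQ_T}\frac{dQ_{T''}}{dQ_T}\,dQ_T=1+E\frac{(T'-T)(T''-T)}{1-T^2}.\tag{A.1}$$
Generate $R$ and $A$ independently of $(G,Z)$, and set $Y=AZ$. This produces a law $P_T\in\mathcal P$ under which $V(d)=E[T\,d(X)]$. Passing from $Q_T$ to $P_T$ cannot increase total variation distances, including those between mixtures of product laws. We also use the inequality ${\rm TV}\le\frac12\sqrt{\chi^2}$.

**Proof of Theorem 1.** For the upper bounds, let $S$ be a maximal $2r_n$-separated set. Each $t$ is within $2r_n$ of some $s(t)\in S$. Estimate $V(\pm d_{t,x})$ by $\hat V(\pm d_{s(t),x})$. Lemma A.1 below shows that the expected uniform error is at most $Cr_n$. Taking suprema over $d$ then gives $\mathcal E_n^{\rm val}\le\mathcal E_n^{\rm all}\le Cr_n$. The same lemma bounds the regret, because
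$$V^*-V(\hat d_n)\le4r_n+2\sup_{\mathcal D(S)}|\hat V-V|.$$
Finally, $\hat\Delta=\max_{\mathcal D(S)}\hat V-\max\{\hat V(1),\hat V(-1)\}$ satisfies $E|\hat\Delta-\Delta|\le Cr_n$. Rejecting when $\hat\Delta>\eta/2$, and applying Markov's inequality, gives $\mathcal E_n^{\rm test}\le Cr_n$.

For the lower bounds we use Theorem 2. With $\kappa=1/4$, every test of $P_0$ against the support of $\Pi$ has error probabilities summing to at least $3/4$. Since $\Delta=V^*=0$ under $P_0$, both $\mathcal E_n^{\rm test}$ and $\mathcal E_n^{\rm val}$ are at least $cr_n$. Hence so is $\mathcal E_n^{\rm all}$.

It remains to bound the regret from below. Let $C_0\ge1$ be the ratio of the two constants in Theorem 2(a). Apply that theorem with sample size $2n$ and $\kappa=1/(8C_0)$. By (2.2), there is an $\eta\asymp r_n$ such that $V^*\ge\eta$ and $V(d)\le C_0\eta$ for all $d$, throughout the support of $\Pi$.

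Suppose that some $\hat d$ based on $n$ patients has maximal expected regret at most $\eta/2$. On the support of $\Pi$ we have $EV(\hat d)\ge\eta/2$. Therefore $V(\hat d)\ge\eta/4$ with probability at least $1/(4C_0)$.

Reject $P_0$ when the average of $AY\hat d(X)$ over $n$ further patients exceeds $\eta/8$. By Chebyshev's inequality, the rejection probability is at most $64/(n\eta^2)$ under $P_0$. It is at least $1/(4C_0)-64/(n\eta^2)$ on the support of $\Pi$. The difference between these bounds cannot exceed $\kappa$, so $n\eta^2\le1024C_0$.

Thus either $\mathcal E_n^{\rm pol}\ge\eta/2$, or $r_n\le Cn^{-1/2}$. In the second case, fix $t$ and take $T=\pm\theta\operatorname{sign}G_t$ with $\theta=1/(4\sqrt n)$. The regrets of any policy under these two laws are nonnegative and sum to $2\theta$. By (A.1), the distance between the two product laws is at most $(e^{1/16}-1)^{1/2}<1/2$. Hence $\mathcal E_n^{\rm pol}\ge\theta/2\ge cr_n$. This completes the proof.

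**Lemma A.1.** *Suppose* (A1) *and* (A2) *hold.*

(a) *For all $s,t,x$, we have $P(d_{s,x}\ne d_{t,x})\le\rho(s,t)$, and hence $|V(d_{s,x})-V(d_{t,x})|\le2\rho(s,t)$.*

(b) *If $\delta>r_n$ and $S$ is $\delta$-separated, then $S$ is finite and $E\sup_{\mathcal D(S)}|\hat V-V|\le C\delta$.*

**Proof.** For (a), condition on $R$ and assume $\rho=\rho(s,t)\le1$. The variables $U=(G_s+G_t)/2$ and $U'=(G_s-G_t)/2$ are independent. The first has variance at least $3/4$, so its density is bounded by $1/2$. The second has variance $\rho^2/4$. Disagreement requires $|U-x/R|\le|U'|$, and this has probability at most $E|U'|\le\rho$.

For (b), we have $1+\Gamma(\delta)\le\sqrt n\delta$. Sudakov's inequality, applied to finite subsets of $S$, gives $\log|S|\le C\Gamma(\delta)^2/\delta\le Cn\delta$.

We may assume $\delta\le1$. Put $q=\lceil1/\delta\rceil$, and let $-\infty=x_0<\cdots<x_q=\infty$ be the $j/q$ quantiles of the common law of the $RG_t$. Let $\zeta$ be any function of an observation with values in $[0,1]$, and set $f_{s,x}=\zeta1\{RG_s\ge x\}$. Monotonicity in $x$ gives
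$$\sup_{s\in S,\,x}|(\mathbb P_n-P)f_{s,x}|\le\delta+\max_{s\in S,\,j}|(\mathbb P_n-P)f_{s,x_j}|.$$

By (a), $\|f_{s,x_j}-f_{t,x_k}\|_{L^2(P)}^2\le\rho(s,t)+|j-k|/q$. The right side is the squared canonical metric of $\mathbb B(s)+\mathbb B'(j/q)$, where $\mathbb B'$ is an independent standard Brownian motion. By (F1) and (F2), the expected maximum is at most
$$C\Big\{\frac{1+\Gamma(\delta)}{\sqrt n}+\frac{n\delta+\log(q+1)}n\Big\}\le C\delta,$$
where we used $n\delta^2\ge1$. Apply this with $\zeta$ equal to the positive and negative parts of $AY$. The remaining terms in $\hat V-V$ do not depend on $(s,x)$, and their mean absolute value is at most $2/\sqrt n$. This proves (b).

We now fix the constants used in the construction. Choose $a\in(0,1)$ so that Sudakov's inequality reads
$$E\max_{i\le m}G_{t_i}\ge5ap\sqrt{\log m}$$
for points at mutual distance at least $p$. Let $M$ be a perfect square with $M\ge\max\{16,2/a\}$.

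A *node* of order $j\ge0$ and scale $p>0$ in a finite set $S$ consists of points $s,t_1,\dots,t_m\in S$ such that
$$m=2^{2^{j+1}},\qquad\rho(t_i,s)\le Mp,\qquad\rho(t_i,t_{i'})\ge p\quad(i\ne i').\tag{A.2}$$
Necessarily $p\le2$. A *tree* is defined recursively. It is either a single point of $S$, called a leaf, or a node with $m$ attached trees. The $i$th attached tree must have all its leaves in $B(t_i,p/M)$, and all its nodes of order greater than $j$. The *size* of a tree is the minimum, over paths from the root to a leaf, of the sum of $\sqrt{2^jp}$ over the nodes on the path.

**Proof of Theorem 2.** Let $L=\sqrt n\,r_n$, and take $c_1$ and $L_0$ from Lemma A.2 below. Put
$$\epsilon=\epsilon_0\kappa,\qquad\eta=c_1\epsilon r_n,$$
where $\epsilon_0$ is a sufficiently small universal constant.

If $L<L_0$, let $\Pi$ be concentrated at $P_T$ with $T=\eta\operatorname{sign}G_t$, for any fixed $t$. Then (a) holds. By (A.1), $\chi^2(Q_T^n,Q_0^n)\le e^{\epsilon^2L_0^2}-1$, which gives (b) for small $\epsilon_0$.

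Suppose from now on that $L\ge L_0$, and take the tree given by Lemma A.2. By enlarging $L_0$, we may assume that Lemma A.3 applies at each of its nodes.

*Construction.* Follow a random path from the root, choosing a child at each node according to the distribution $\nu$ of Lemma A.3. Let $j_l$ and $p_l$ be the order and scale of the $l$th node visited. Let $f^{(l)}$ be the function that Lemma A.3 assigns to the child chosen there. Define
$$w_l=\min\Big\{\epsilon\sqrt{2^{j_l}p_l/n},\ \eta-\sum_{l'<l}w_{l'}\Big\}.$$
The weight $w_l$ is determined before the $l$th child is chosen. Since the tree has size at least $c_1L$, we have $\sum_lw_l=\eta$ on every path. Starting from $T_0=0$, put
$$T_l=T_{l-1}+\frac{w_l}{p_l}\sqrt{1-T_{l-1}^2}\;f^{(l)}.\tag{A.3}$$
After a leaf is reached, keep $T_l$ constant. Let $T$ be the final function, and let $\Pi$ be the law of $P_T$.

Since $p_l\ge r_n/(4M)$, induction gives
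$$|T_l|\le\sum_{l'\le l}\frac{w_{l'}}{p_{l'}}\le4M\epsilon\le\frac12,$$
so (A.3) is well defined.

*The benefit.* Each $T_l$ is an odd function of $G$, again by induction. Hence $V(1)=V(-1)=0$. For every policy $d$, Lemma A.3(a) gives
$$|V(d)|\le E|T|\le\sum_lw_l=\eta.$$
Let $t$ be the leaf at the end of the path. By the definition of a tree, Lemma A.3(b) applies to this same $t$ at every node on the path. Since $0\le1-\sqrt{1-x^2}\le x^2$,
$$V^*\ge E[T\operatorname{sign}G_t]\ge\sum_lw_l\{c_2-(4M\epsilon)^2\}\ge\frac{c_2\eta}2$$
for small $\epsilon_0$. This proves (a).

*Indistinguishability.* Condition on the path up to the $l$th node. This fixes $T_{l-1}$, $w_l$, $p_l$ and $j_l$. We compare $Q_{T_{l-1}}^n$ with the mixture of $Q_{T_l}^n$ over the choice of child.

The square root in (A.3) cancels the denominator in (A.1). The chi-squared divergence of the mixture therefore does not involve $T_{l-1}$:
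$$\chi^2=\sum_{i,i'}\nu_i\nu_{i'}\Big(1+\frac{w_l^2}{p_l^2}E f_if_{i'}\Big)^n-1.$$
We have $nw_l^2/p_l^2\le\epsilon^22^{j_l}/p_l$, so Lemma A.3(c) gives $\chi^2\le C\epsilon^22^{-j_l/2}$.

Let $\bar Q_l$ be the unconditional mixture of $Q_{T_l}^n$. Orders increase strictly along a path, so $j_l\ge k_0+l-1$, with $k_0$ as in Lemma A.2. By convexity of total variation,
$${\rm TV}(\bar Q_l,\bar Q_{l-1})\le C\epsilon2^{-(k_0+l-1)/4}.$$
Summing over $l$ bounds the distance from the final mixture to $Q_0^n$ by $C\epsilon2^{-k_0/4}\le C\epsilon L^{-1/2}$. For small $\epsilon_0$, Remark A.3 now gives (b). This completes the proof.

**Lemma A.2.** *There are universal constants $c_1\in(0,1)$ and $L_0$ with the following property. If $L=\sqrt n\,r_n\ge L_0$, then there is a tree of size at least $c_1L$ whose nodes all have scale at least $r_n/(4M)$ and order at least $k_0$, where $2^{k_0/2}\ge c_1L$.*

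**Proof.** By (2.1), $\Gamma(r_n/2)>L/2-1$. Choose a finite $r_n/2$-separated set $S$ with $E\max_S\mathbb B>L/2-1$. Any node in $S$ satisfies $r_n/2<\rho(t_1,t_2)\le2Mp$, which is the required bound on its scale.

For nonempty $H\subset S$, let $F_k(H)$ be the supremum of the sizes of trees with leaves in $H$ and all orders at least $k$. Put $F_k(\emptyset)=0$. These functions are finite, increasing in $H$, and decreasing in $k$.

They satisfy the hypothesis of (F3) with $e=\sqrt\rho$ and $r=\sqrt M$. Indeed, the points in that hypothesis form a node of order $k$ and scale $p=x^2$, to which we can attach nearly optimal trees for the $F_{k+1}(H_i)$. By (F1) and (F3), $F_0(S)\ge cL-C$. For suitable $c_1$ and $L_0$, there is therefore a tree of size at least $9c_1L$, and $c_1L\ge1$.

Choose $k_0$ with $c_1L\le2^{k_0/2}\le2c_1L$. Descend along any path until reaching either a node of order at least $k_0$ or a leaf. The nodes passed on the way contribute at most
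$$\sum_{j<k_0}\sqrt{2^{j+1}}\le4\cdot2^{k_0/2}\le8c_1L.$$
The subtree that has been reached has size at least $c_1L$, as required.

**Lemma A.3.** *There are universal constants $m_0$ and $c_2,\epsilon_1>0$ with the following property. For each node* (A.2) *with $m\ge m_0$, there are a distribution $\nu$ on $\{1,\dots,m\}$ and functions $f_i$ of $G$, indexed by its support, such that*

(a) *$f_i$ is odd, $|f_i|\le1$ and $E|f_i|\le p$;*

(b) *$E[f_i\operatorname{sign}G_t]\ge c_2p$ for all $t\in B(t_i,p/M)$;*

(c) *for $0<\epsilon\le\epsilon_1$,*
$$\sum_{i,i'}\nu_i\nu_{i'}\exp\Big\{\frac{\epsilon^22^j|Ef_if_{i'}|}p\Big\}\le1+C\epsilon^22^{-j/2}.$$

**Proof.** We first find directions that are correlated with the $t_i$ but are typically almost orthogonal to each other. Put $\ell=\log m\ge2^j$ and $u_i=t_i-\langle t_i,s\rangle s$. Then $\|u_i\|\le Mp$ and $t_i-s=u_i+\langle t_i-s,s\rangle s$. Let $g$ be a standard Gaussian vector in the span of the $u_i$. For large $m_0$,
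$$E\max_i\langle g,u_i\rangle\ge5ap\sqrt\ell-Mp\ge4ap\sqrt\ell.$$

Let $I$ be the first index at which the maximum is attained. Put $\pi_i=P(I=i)$ and, when $\pi_i>0$, put $\xi_i=E(g|I=i)$. Then
$$E\langle\xi_I,u_I\rangle\ge4ap\sqrt\ell,\qquad Ee^{\langle v,\xi_I\rangle}\le e^{\|v\|^2/2}\quad\text{for all }v,\tag{A.4}$$
where the second inequality is Jensen's. Taking $v=\xi_i$ shows that $\pi_i\le e^{-\|\xi_i\|^2/2}$.

If $\|\xi_i\|>2\sqrt\ell$, it follows that $\pi_i\|\xi_i\|\le2\sqrt\ell/m^2$. For large $m_0$, all such indices together contribute at most $2Mp\sqrt\ell/m\le ap\sqrt\ell$ to the first expectation in (A.4).

Call $i$ *good* if $\|\xi_i\|\le2\sqrt\ell$ and $\langle\xi_i,u_i\rangle\ge2ap\sqrt\ell$. A good index has $\langle\xi_i,u_i\rangle\le2Mp\sqrt\ell$. Hence (A.4) gives
$$4a\le a+2a+2M\,P(I\text{ is good}),$$
so $I$ is good with probability at least $a/(2M)$.

Let $\nu$ be the law of $I$ given that it is good, and let $z_i=\xi_i/\|\xi_i\|$. For good $i$, we have $z_i\perp s$ and $\langle z_i,t_i\rangle\ge ap$. Since $M\ge2/a$,
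$$\langle z_i,t\rangle\ge ap/2\qquad\text{for all }t\in B(t_i,p/M).\tag{A.5}$$
Good indices also satisfy $\|\xi_i\|\ge2a\sqrt\ell/M$. The second part of (A.4) therefore gives, for each unit vector $v$ and each $x>0$,
$$\nu\{i:\sqrt\ell\,|\langle z_i,v\rangle|>x\}\le\frac{4M}a\,e^{-2a^2x^2/M^2}.\tag{A.6}$$

We next define the functions. Let $x_*=\sqrt{2\log2}$, and let $\psi$ be the odd function equal to $1$ on $(0,x_*]$ and to $-1$ on $(x_*,\infty)$. For a standard normal $U$,
$$E[U\psi(U)]=\sqrt{2/\pi}\,(1-2e^{-x_*^2/2})=0.$$
Thus the Hermite coefficients of $\psi$ of degrees $0$, $1$ and $2$ vanish. Put
$$f_i=\exp\Big(-\frac{G_s^2}{2p^2}\Big)\psi(G_{z_i}).$$
The first factor has mean $q=p/\sqrt{1+p^2}$, and $p/\sqrt5\le q\le p$. This proves (a).

For (b), write $t=\alpha s+\beta z_i+y$, with $y$ orthogonal to $s$ and $z_i$. Then $|\alpha|\le1$ and $\|y\|\le\|t-s\|\le(M+1)p$, while $\beta\ge ap/2$ by (A.5). The first factor of $f_i$ changes the law of $G_s$ into $q$ times the $N(0,q^2)$ law. Consequently,
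$$E[f_i\operatorname{sign}G_t]=q\,E[\psi(U)K_\theta(U)],\qquad K_\theta(x)=2\Phi(\theta x)-1,$$
where
$$\theta=\frac{\beta}{(\alpha^2q^2+\|y\|^2)^{1/2}}\ge\frac a{2(M+2)}.$$
Here $\Phi$ is the standard normal distribution function, and $K_\infty$ is the sign function. Since $E[U\psi(U)]=0$,
$$E[\psi(U)K_\theta(U)]=E\Big[U\psi(U)\Big\{\frac{K_\theta(U)}U-\frac{K_\theta(x_*)}{x_*}\Big\}\Big].$$
The ratio $K_\theta(x)/x$ is even and strictly decreasing in $|x|$. Both factors in the last integrand are therefore positive for $0<|U|<x_*$ and negative for $|U|>x_*$, and the expectation is positive. It is also continuous in $\theta\in(0,\infty]$, so it is bounded away from zero on $[a/(2M+4),\infty]$. This proves (b).

For (c), note that $G_s$ is independent of $(G_{z_i},G_{z_{i'}})$. Expanding $\psi$ in Hermite polynomials gives
$$|Ef_if_{i'}|\le p\,|\langle z_i,z_{i'}\rangle|^3.$$
Draw $i$ and $i'$ independently from $\nu$, and let $D=\sqrt\ell\,|\langle z_i,z_{i'}\rangle|$. The exponent in (c) is at most $\epsilon^2D^3/\sqrt\ell$, which in turn is at most $\epsilon^2D^2$. Since $e^x-1\le xe^x$, the left side of (c) is at most
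$$1+\epsilon^2\ell^{-1/2}E[D^3e^{\epsilon^2D^2}].$$
By (A.6), the last expectation is bounded by a universal constant when $\epsilon\le\epsilon_1=a/M$. This proves (c).

**Proof of Corollary 1.** By (2.1), $r_n\to0$ if and only if $\Gamma(\delta)<\infty$ for all $\delta>0$. By (4.1), this is equivalent to total boundedness, which proves (a).

For (b), note that $\Gamma(0+)=E\sup_{\mathcal T}\mathbb B$ and $\sqrt n\,r_n\le1+\Gamma(0+)$. Conversely, $1+\Gamma(\delta)\le\sqrt n\,r_n$ whenever $\delta>r_n$. Boundedness of $\sqrt n\,r_n$ therefore implies $\Gamma(0+)<\infty$.

For (c), we have $\rho\le\rho^2/\delta$ on a $\delta$-separated set. The Sudakov–Fernique inequality gives $\Gamma(\delta)\le\omega/\sqrt\delta$. Since $\omega\ge\sqrt{2/\pi}$, it follows that $1+\Gamma(\delta)\le C\omega/\sqrt\delta$ for $\delta\le2$. Now use (2.1) and (2.2).

**Proof of Theorem 3.** Correlations are unchanged by standardizing $X$. After centering and an orthogonal transformation, the first sample gives $n-1$ independent copies of $G$. Let $U_v$ be the vector of the corresponding copies of $G_v$, divided by $\sqrt{n-1}$. Then
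$$\hat\rho(s,t)=\Big\|\frac{U_s}{\|U_s\|}-\frac{U_t}{\|U_t\|}\Big\|.$$
Let $\zeta$ be the supremum of $|\|U_v\|-\|v\||$ over all $v=\alpha s+\alpha't$ with $s,t\in\mathcal T$ and $|\alpha|,|\alpha'|\le2$. By (F4) and monotone convergence, $E\zeta\le C\omega/\sqrt n$.

If $\zeta\le1/2$, then $1/\|U_t\|\le2$ and $|1/\|U_t\|-1|\le2\zeta$ for all $t$. Hence $|\hat\rho-\rho|\le5\zeta$. This bound is trivial if $\zeta>1/2$.

Let $j^*$ be the first $j\le J$ with $\delta_j\ge10\zeta+4r_n$, or $J$ if there is none. In either case, $\delta_{j^*}\le20\zeta+8r_n$.

In the first case, $\hat S_{j^*}$ is $\delta_{j^*}/2$-separated for $\rho$, and every $t$ is within $2\delta_{j^*}$ of it. Given the first sample, Lemma A.1 bounds the expected regret of $\tilde d_{j^*}$ by $C\delta_{j^*}$. The same bound holds in the second case because $\delta_J\ge2$.

Let $e_j$ be the error of the third-sample estimate of $V(\tilde d_j)$. Given the first two samples, it has mean zero and variance at most $4/n$. The selection rule implies
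$$V(\tilde d)\ge V(\tilde d_{j^*})+e_{j^*}-\delta_{j^*}-\sum_j(e_j-\delta_j)_+.$$
Since $E(e_j-\delta_j)_+\le Ee_j^2/(4\delta_j)\le2^{-j}/\sqrt n$, taking expectations completes the proof.

**Proof of Theorem 4.** In standardized principal component coordinates, (4.2) becomes
$$\mathcal T=\Big\{t\in\ell^2:\ \|t\|=1,\ \sum_jt_j^2/\lambda_j\le\sigma^{-2}\Big\}.\tag{A.7}$$
Write $\Lambda_m=\sum_{j\le m}(\lambda_j/j)^{1/3}$, so that $\Lambda_m\ge1$. Constants may now depend on $\sigma$.

*Upper bound in* (a). Let $\mathbb B$ be Lévy's Brownian motion on $\mathbb R^D$ with $\mathbb B(0)=0$, and put $\mathbb B^*(x)=\sup_{\|u\|\le x}\mathbb B(u)$. Dudley's bound and Gaussian concentration give $E\mathbb B^*(x)^2\le CDx$. With $x_i=2^iD^{1/3}$, splitting $\mathbb R^D$ into shells gives
$$\sup_u\{\mathbb B(u)-\|u\|^2\}\le\mathbb B^*(x_0)+\sum_{i\ge0}\frac{\mathbb B^*(x_{i+1})^2}{4x_i^2}.$$
The right side has mean at most $CD^{2/3}$. By scaling, for every $\theta>0$,
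$$E\sup_u\{\mathbb B(u)-\theta\|u\|^2\}\le C\theta^{-1/3}D^{2/3}.\tag{A.8}$$

Fix $m$ and let $\delta\ge4\sqrt{\lambda_{m+1}}/\sigma$. The coordinates of any $t\in\mathcal T$ beyond the $m$th have norm at most $\delta/4$. Projection onto the first $m$ coordinates therefore reduces distances in a $\delta$-separated set by a factor of at most two.

Split the projection of $\sigma t$ into blocks $u_k$, with coordinates $2^k\le j<2^{k+1}$. Then $\sum_k\|u_k\|^2/\lambda_{2^k}\le1$. The norm of a vector is at most the sum of the norms of its blocks. We may therefore compare with a sum of independent Lévy motions $\mathbb B_k(u_k)$, by the Sudakov–Fernique inequality. Using (A.8),
$$\begin{aligned}\Gamma(\delta)&\le C\theta+C\sum_{2^k\le m}E\sup_{u\in\mathbb R^{2^k}}\Big\{\mathbb B_k(u)-\frac{\theta\|u\|^2}{\lambda_{2^k}}\Big\}\\&\le C\theta+C\theta^{-1/3}\sum_{2^k\le m}(4^k\lambda_{2^k})^{1/3}.\end{aligned}$$
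The last sum is at most $2\Lambda_m$, by monotonicity of the eigenvalues. Taking $\theta=\Lambda_m^{3/4}$ gives $\Gamma(\delta)\le C\Lambda_m^{3/4}$, and the upper bound follows from (2.1).

*Lower bound in* (a). Let $\delta=2r_n$, so that $1+\Gamma(\delta)\le\sqrt n\delta$. Let $m\ge1$ be the smallest integer with $\sqrt{\lambda_{m+1}}\le C_1\delta$, where $C_1$ is a large constant. It suffices to show that $\Lambda_m^{3/4}\le C\{1+\Gamma(\delta)\}$. This is clear if $m<4$.

Otherwise, let $K$ be the largest integer with $2^{K+2}\le m$. In the notation of Lemma A.4 below, put
$$\Lambda=\sum_{k=0}^K(2^ka_k)^{2/3},\qquad p_k=\frac\varsigma2\,a_k(2^ka_k)^{1/3}\Lambda^{-1/2}.$$
Monotonicity of the eigenvalues gives $\Lambda_m\le3+3\Lambda$. The $p_k$ satisfy the hypothesis of the lemma, and
$$\sum_{k=0}^K\sqrt{2^kp_k}=\sqrt{\varsigma/2}\;\Lambda^{3/4}.$$

Minimality of $m$ gives $a_K>C_1\delta$, so $2^K\delta\le\Lambda^{3/2}/C_1$. The terms with $p_k<\delta$ therefore sum to at most $4\sqrt{2^K\delta}\le4\Lambda^{3/4}/\sqrt{C_1}$. For large $C_1$, this is at most half of the total. Applying Lemma A.4 to the remaining indices gives $\Gamma(\delta)\ge c\Lambda^{3/4}$, as required.

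If $\sup_m\Lambda_m<\infty$, letting $m\to\infty$ shows that $r_n=O(n^{-1/2})$. Conversely, if $r_n=O(n^{-1/2})$, then nearly minimizing indices $m$ tend to infinity while $\Lambda_m$ stays bounded. This proves (a).

*Proof of* (b). The displayed rates follow by substitution in (a). Upper bounds carry over to the restricted model. That model contains $P_0$ and the two-point family used in the proof of Theorem 1. The reductions in that proof will therefore apply once we find priors in the restricted model that satisfy Theorem 2(a) and have total variation distance at most $\kappa$. Constants may now also depend on the eigenvalue sequence.

For $b>2$, the single effect $T=\epsilon n^{-1/2}\operatorname{sign}G_t$ suffices, with $\epsilon$ a small multiple of $\kappa$. For $1<b\le2$, choose $K$ and $p_0,\dots,p_K$ as follows:
$$\begin{aligned}b<2:&\qquad2^K\asymp n^{2/(b+2)},&\quad p_k&=c\,2^{-Kb/2}2^{(K-k)/2};\\ b=2:&\qquad2^K\asymp n^{1/3},&\quad p_k&=c\,2^{-k}/\sqrt{K+1}.\end{aligned}$$
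For small $c$, the hypothesis of Lemma A.4 holds. In both cases,
$$p_{k+1}\le p_k/\sqrt2,\qquad2^K\le Cnp_K,\qquad\sum_k\sqrt{2^kp_k/n}\asymp r_n.$$

Let $\phi(x)=xe^{-x^2/2}$, and define
$$g(x)=\epsilon\sum_{k=0}^K\sqrt{\frac{2^k}{np_k}}\;\phi\Big(\frac x{p_k}\Big).$$
The prior takes $T=g(G_t)$, with $t$ drawn from the measure $\mu$ of Lemma A.4. The function $g$ is odd, $xg(x)\ge0$, and $|g|\le C\epsilon$. Since $E|\phi(G_t/p)|\asymp p$ for $p\le1$, we have $V^*=E|T|\asymp\epsilon r_n$. This gives Theorem 2(a) when $\epsilon$ is a small multiple of $\kappa$.

Writing $\varrho=\langle s,t\rangle$, a Gaussian integration gives
$$E\Big[\phi\Big(\frac{G_s}p\Big)\phi\Big(\frac{G_t}q\Big)\Big]=\frac{\varrho\,p^2q^2}{(p^2q^2+p^2+q^2+1-\varrho^2)^{3/2}}\le\frac{Cp^2q^2}{\max\{p,q,\rho(s,t)\}^3}.$$
The inequality is trivial for $\varrho<0$. For $\varrho\ge0$, it follows from $1-\varrho^2\ge\rho(s,t)^2/2$.

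Let $k^*$ be the largest $k$ with $\rho(s,t)\le p_k$, or $-1$ if there is none. Since $2^kp_k^3$ decreases geometrically,
$$\begin{aligned}nE[g(G_s)g(G_t)]&\le C\epsilon^2\sum_{k\le l}\frac{(2^kp_k^3)^{1/2}(2^lp_l^3)^{1/2}}{\max\{p_k,\rho(s,t)\}^3}\\&\le C\epsilon^2\sum_k\frac{2^kp_k^3}{\max\{p_k,\rho(s,t)\}^3}\le C\epsilon^22^{k^*}.\end{aligned}$$
For independent $s,t\sim\mu$, Lemma A.4 gives $P(k^*\ge k)\le2^{-2^{k+1}}$ for $k\ge0$. By (A.1), the chi-squared divergence of the mixture from $Q_0^n$ is at most
$$E\exp(C\epsilon^22^{k^*})-1\le C\epsilon^2$$
for small $\epsilon$. This completes the proof.

**Lemma A.4.** *For the set* (A.7), *put $a_k=\lambda_{2^{k+2}}^{1/2}$ and $\varsigma^2=\min\{1,\sigma^{-2}-1\}$. Let $p_k>0$, for $k$ in a nonempty finite set of nonnegative integers, satisfy $\sum_k(p_k/a_k)^2\le\varsigma^2/4$. Then there is a finite $(\min_kp_k)$-separated set $S\subset\mathcal T$ whose uniform measure $\mu$ satisfies*
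$$\mu(B(t,p_k))\le2^{-2^{k+1}}\qquad\text{for all }t\in S\text{ and all these }k.$$
*Moreover, $E\max_S\mathbb B\ge c\sum_k\sqrt{2^kp_k}$.*

**Proof.** Consider the coordinate block $2^{k+1}<j\le2^{k+2}$, which has dimension $2^{k+1}$. By comparison of volumes, the ball of radius $2p_k$ in this block contains a $p_k$-separated set with at least $2^{2^{k+1}}$ points.

Choose one such point in each block, and let $u$ be their sum. Then $\|u\|^2\le\sum_ju_j^2/\lambda_j\le\varsigma^2$. Setting the first coordinate equal to $\sqrt{1-\|u\|^2}$ gives a point of (A.7). Let $S$ consist of all points obtained in this way.

Two points of $S$ within distance $p_k$ have the same $k$th block. This gives both the separation and the bound on $\mu$.

Finally, if $S_k\subset S$ has at most $2^{2^k}$ points, then $\mu\{t:\rho(t,S_k)\le p_k\}\le1/2$. Averaging over $t\sim\mu$ in the definition of $\gamma_2$ gives
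$$\gamma_2(S,\sqrt\rho)\ge\frac12\sum_k\sqrt{2^kp_k},$$
and (F1) completes the proof.
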